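# SHARP TAIL ACCURACY OF THE POSTERIOR PROFILE DISTRIBUTION IN CONDITIONALLY PARAMETRIC MODELS

Claude

*Autonomous unpublished manuscript*

Cheng and Kosorok established the second-order accuracy of the profile sampler at a fixed level. We determine how far into the tails its validity extends. The models considered are smooth and conditionally parametric, with a scalar parameter, exponential moments, a least favorable curve compatible with the nuisance set, and an entropy bound giving the nuisance rate $n^{-r}$, $1/4<r<1/2$. A one-sided credible limit with nominal error $\alpha_n$ has true error $\alpha_n(1+o(1))$ whenever $\log(1/\alpha_n)=o(n^{\min(4r-1,\,r)})$. If the curve satisfies an exact orthogonality condition, the range becomes $o(n^{4r-1})$. Normal regression examples show that neither range can be enlarged, for any $r$. The same results hold for the signed root of the profile likelihood ratio. At a fixed level the coverage error is $O(n^{1/2-2r})$, and we give a model in which no first-order efficient confidence limit improves on this order uniformly in the nuisance parameter.

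**1. Introduction.** Let $pl_n(\theta)$ be the likelihood of $n$ observations from a semiparametric model $\{P_{\theta,\eta}\}$, maximized over the nuisance parameter $\eta\in\mathcal H$. The profile sampler of Lee, Kosorok and Fine [9] draws from the posterior profile distribution, whose density is proportional to $\rho(\theta)pl_n(\theta)$ for a prior $\rho$. Its $\alpha$th quantile $\tau_{n\alpha}$ serves as a lower confidence limit for the true value $\theta_0$.

The second-order theory is due to Cheng and Kosorok [5, 6]. Suppose that the nuisance estimator converges at the rate $n^{-r}$, with $1/4<r<1/2$. It is shown in [6] that, at distance $w$ from its maximizer, $\log pl_n$ is quadratic up to a remainder of order

$$g_r(w)=nw^3+n^{1-r}w^2+n^{1-2r}w+n^{1/2-2r}\tag{1}$$

in probability. Standardized posterior quantiles of fixed order are then within $O_P(M_n(r))$ of exact frequentist ones, where $M_n(r)=n^{-1/2}+n^{1/2-2r}$. The authors conjecture that this rate is optimal.

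A bound in probability gives no rate for the coverage error. It also says nothing about levels that decrease with $n$, such as those required by a multiplicity correction. For these levels the relevant quantity is the ratio of the true error probability to the nominal one. Our purpose is to find the range of levels over which this ratio tends to one.

We work with scalar $\theta$ in conditionally parametric models, under the smoothness, moment, entropy and submodel assumptions of Section 2. The class includes versions of both current status examples of [6]. Writing $\alpha=1-\Phi(x)$, we prove that

$$\left|\log\frac{P(\theta_0\le\tau_{n\alpha})}{\alpha}\right|\le C\left\{(1+x)M_n(r)+\frac{x^2}{n^{r}}+\frac{x^4}{n}\right\},\qquad 0\le x\le c\sqrt n.\tag{2}$$

The right side is (1) at $w=x/\sqrt n$, with $nw^3$ replaced by $nw^4$. Thus the cubic term of the expansion does not affect coverage. We show by example that the linear and quadratic terms do. The sharp range of validity over this class is therefore

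$$\log(1/\alpha)=o\big(n^{(4r-1)\wedge r}\big),$$

with a change of regime at $r=1/3$. Under an exact orthogonality condition, the last two terms of (2) disappear and the sharp range is $o(n^{4r-1})$. For $r>1/3$, both ranges exceed Cramér's range $o(n^{1/3})$, at whose end the Wald limit fails unless a skewness coefficient vanishes. For fixed $\alpha$, we also construct a model in which the order $M_n(r)$ in (2) is optimal, uniformly in $\eta$, among all first-order efficient procedures.

Relative accuracy of likelihood ratio statistics in large deviation regions is classical for parametric families [3, 19]. See also [7] for moderate deviations of parametric estimators and posteriors, and [17] for the likelihood root with many nuisance parameters. For semiparametric models, second-order bounds in probability for fully Bayesian posteriors appear in [20]. The closest results we know are the finite-sample Wilks and Bernstein–von Mises theorems of Andresen and Spokoiny [1] and Panov and Spokoiny [12], which hold outside events of exponentially small probability. They approximate the likelihood through the linear efficient score. When that score is skewed, its own tail ceases to be normal at $x\asymp n^{1/6}$ [13], so such an approximation does not reach beyond Cramér's range. We are not aware of an earlier relative error theorem beyond that range, or of a matching lower bound, for a profile likelihood with a slowly converging nuisance parameter.

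Section 2 gives the model, three examples and the assumptions. Section 3 presents an expansion of the log-profile likelihood that remains valid on rare events. The upper and lower bounds are stated in Section 4, and the assumptions are checked for the examples in Section 5. Section 6 lists open questions. Proofs are in the Appendix.

**2. Background and assumptions.** The observations $X_i=(Y_i,Z_i)$ are i.i.d. The law $\mu$ of $Z$ does not involve the parameters. Given $Z=z$, the variable $Y$ has a positive density $p(y\mid z;\theta,\eta(z))$. This is a conditionally parametric model in the sense of Severini and Wong [15]. Further covariates may be included in $Y$, with their conditional law absorbed into the dominating measure.

The set $\Theta$ is a compact interval, and we take its interior point $\theta_0$ as the origin. The functions in $\mathcal H$ have values in a compact interval $J$. To ensure measurability, they are assumed to be pointwise limits of sequences from a countable subset of $\mathcal H$. We write $\|\cdot\|$ for the $L_2(\mu)$ norm and $\ell(X;\theta,a)=\log p(Y\mid Z;\theta,a)$. Subscripts on $\ell$ denote partial derivatives.

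2.1. *The least favorable submodel.* Let $\eta_t\in\mathcal H$, $|t|\le t_0$, be a curve through the true value $\eta_0$. Put $Q_t=P_{t,\eta_t}$, with expectation $E_t$, so that $Q_0=P_0$ is the true law. The same symbols denote the laws of the sample. Let $l_t(X)=\ell(X;t,\eta_t(Z))$, and let dots denote derivatives in $t$. The curve is *least favorable* if

$$E_0[\dot l_0(X)\,\ell_a(X;0,\eta_0(Z))\mid Z]=0.\tag{3}$$

Then $\dot l_0$ is the efficient score and $I=E_0\dot l_0^2$ is the efficient information. The usual choice is $\eta_t=\eta_0-th_0$, where $h_0(Z)=E_0[\ell_\theta\ell_a\mid Z]/E_0[\ell_a^2\mid Z]$.

Define

$$\omega_{s,t}(z)=E_s[\ell_a(X;t,\eta_t(Z))\mid Z=z].$$

Condition (3) says that $\omega_{s,0}=O(s^2)$. We call the curve *exact* if $\omega_{s,0}=0$ for all $|s|\le t_0$. This means that $\eta_0$ solves the population score equation at $\theta=0$ even when the data come from $Q_s$. Set $\kappa=0$ if the curve is exact, and $\kappa=1$ otherwise.

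2.2. *Examples.* The first two examples are the models with slow nuisance rates in [6]. The third supplies the lower bounds.

2.2.1. *Example 1. The Cox model with current status data.* Here $Z$ is the examination time, $Y=(\Delta,W)$ and

$$P(\Delta=0\mid W,Z)=\exp\{-e^{\theta W}\eta(Z)\}.$$

The set $\mathcal H$ consists of the nondecreasing functions from a compact interval into a given $J\subset(0,\infty)$.

2.2.2. *Example 2. The partly linear normal model with current status data.* Here $Y=(\Delta,V,W)$ and

$$P(\Delta=1\mid V,W,Z)=\Phi(V-\theta W-\eta(Z)).$$

The variable $Z$ ranges over a compact interval, and $\mathcal H=\{\eta:\|\eta\|_S\le M\}$, where $\|\eta\|_S=\|\eta\|_\infty+(\int\eta''^2)^{1/2}$.

2.2.3. *Example 3. Normal regression with unknown precision.* Let $Z$ be uniform on $[0,1]$, let $\xi\sim N(0,1)$ be independent of $Z$, and let

$$Y=\eta(Z)-\kappa\theta^2+e^{-\theta/2}\xi,\qquad\theta\in[-1,1],\tag{4}$$

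with $\kappa\in\{0,1\}$. For the constant curve $\eta_t=\eta_0$, this $\kappa$ agrees with the one defined above. The case $\kappa=0$ is ordinary nonparametric regression, with the log precision as the parameter of interest.

2.3. *Assumptions.* The following conditions are in force throughout.

*Regularity assumptions:*

A1. For a compact interval $J'$ containing $J$ in its interior, $\ell$ is four times continuously differentiable on $\Theta\times J'$. Its derivatives of orders one to four are bounded by $G(X)$, where $E_0[e^{cG}\mid Z]\le C$.

A2. For all $a\in J'$,

$$E_0[\ell(X;0,\eta_0(Z))-\ell(X;0,a)\mid Z]\ge c\{a-\eta_0(Z)\}^2.$$

For each $\varepsilon>0$, the divergence $E_0[l_0-\ell(X;\theta,\eta(Z))]$ is bounded away from zero over $|\theta|\ge\varepsilon$ and $\eta\in\mathcal H$.

A3. The prior is proper, and its density $\rho$ is positive and Lipschitz near $0$.

*Submodel assumptions:*

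B1. The curve satisfies (3), $I>0$, and $t\mapsto\eta_t(z)$ has four continuous derivatives, bounded uniformly in $z$.

B2. For all $|t|,|t'|\le t_0$, there is a $\lambda\in[0,1]$ with $1-\lambda\le C|t-t'|$ such that

$$\eta_{t'}+\lambda(\eta-\eta_t)\in\mathcal H\qquad\text{for all }\eta\in\mathcal H.\tag{5}$$

*Entropy assumption:*

C1. For some $0<\gamma<2$ and all $\varepsilon>0$, $\log N_{[\,]}(\varepsilon,\mathcal H,L_2(\mu))\le C\varepsilon^{-\gamma}$.

With $\lambda=1$, (5) is a translation submodel of the kind used in [6, 11]. A translation can leave a Sobolev ball when $\eta$ is near its boundary, and the contraction prevents this. A similar device appears in Shen [16].

The rate given by C1 is $r=1/(2+\gamma)$. We put

$$k=n^{1-2r},\qquad\text{so that}\qquad M_n(r)\asymp k/\sqrt n\to0.$$

The positive constants $c$ and $C$ may change from line to line. They depend only on the quantities in the assumptions. All statements are for sufficiently large $n$, and $t_0$ is decreased whenever necessary.

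2.4. *A maximal inequality.* The following consequence of Theorem 6.8 of Massart [10] is our empirical process tool. Write $\nu_sf=\sum_{i=1}^n\{f(X_i)-E_sf\}$.

LEMMA 1. *Let $f_{\vartheta,\eta}$ be indexed by $\eta\in\mathcal H$ and by $\vartheta$ in a bounded Euclidean set. Suppose that, for uniformly bounded functions $v_{\vartheta,\eta}$,*

$$|f_{\vartheta,\eta}|\le CG|v_{\vartheta,\eta}(Z)|,\qquad|f_{\vartheta,\eta}-f_{\vartheta',\eta'}|\le CG\{|\vartheta-\vartheta'|+|\eta(Z)-\eta'(Z)|\}.$$

*Let $|s|\le t_0$ and $k\le u\le n$. Then, with $Q_s$-probability at least $1-e^{-2u}$,*

$$|\nu_sf_{\vartheta,\eta}|\le C(\sqrt{nu}\,\|v_{\vartheta,\eta}\|+u)\qquad\text{for all }(\vartheta,\eta).$$

**3. Asymptotic expansion in the tails.** Define

$$L_n(t)=\sum_{i=1}^n(l_t-l_0)(X_i),\qquad D_n(t)=\log pl_n(t)-\sum_{i=1}^nl_t(X_i).$$

Thus $D_n\ge0$ is the gain from fitting the nuisance parameter, and

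$$\Lambda_n(t):=\log\frac{pl_n(t)}{pl_n(0)}=L_n(t)+D_n(t)-D_n(0).$$

Let $K(t)=E_t(l_t-l_0)$ and $b(t)=\operatorname{sgn}(t)\sqrt{2nK(t)}$. Since $K$ is smooth with $K(0)=K'(0)=0$ and $K''(0)=I$, we have $b'(t)=\sqrt{nI}\{1+O(|t|)\}$.

We center the expansion at a point determined by the Neyman–Pearson statistics

$$S_n(t)=\{L_n(t)-nK(t)\}/t,\qquad S_n(0)=L_n'(0).$$

Call the multiples of $1/n$ in $[-t_0,t_0]$ *grid points*. Let $\hat s_n$ be the largest grid point at which $S_n\ge0$. It depends on the true parameter and is used only in the analysis. Write $\bar\Phi=1-\Phi$.

THEOREM 1. *Under the assumptions of Section 2, there are events $\Omega_n$ with $P_0(\Omega_n^c)\le e^{-cn}$, on which $\hat s_n$ exists and $\Lambda_n(\theta)\le-c_1n$ for all $|\theta|\ge t_0$, for some $c_1>0$. They have the following properties.*

(i) *Uniformly for $|w|\le c\sqrt n$,*

$$P_0(\Omega_n,\ b(\hat s_n)\ge w)=\bar\Phi(w)\exp\{O((1+|w|)/\sqrt n)\}.\tag{6}$$

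(ii) *For every grid point $s$ and every event $B$,*

$$P_0(\Omega_n,\ \hat s_n=s,\ B)\le Ce^{-b(s)^2/2}Q_s(B).\tag{7}$$

(iii) *For every grid point $s$ and $k\le u\le n$, there is an event $\mathcal G(s,u)$ of $Q_s$-probability at least $1-e^{-u}$ such that, on $\mathcal A(s,u)=\Omega_n\cap\{\hat s_n=s\}\cap\mathcal G(s,u)$, the function $\Lambda_n$ is Lipschitz on $[-t_0,t_0]$ and*

$$|\Lambda_n'(t)-nI(s-t)|\le C\{u+(|s|+|t|)(\sqrt{nu}+n|t-s|)\}\quad\text{a.e.},\tag{8}$$

$$\Lambda_n(s)=b(s)^2/2+D_n(s)-D_n(0)+O(|s|),\tag{9}$$

$$|D_n(s)-D_n(0)|\le C\{|s|u+\kappa(s^2\sqrt{nu}+ns^4)\}.\tag{10}$$

*The constants in (8)–(10) do not increase when $t_0$ is decreased.*

REMARK 1. By (7), the part of $\Omega_n\cap\{\hat s_n=s\}$ on which the expansion fails has probability at most $Ce^{-b(s)^2/2-u}$. We may therefore use $u=k$ even at deviations whose probability is far below $e^{-k}$. The cubic term of the log-likelihood is contained in $b(s)^2/2$, and (6) shows that it does not distort the normal tail.

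**4. Main results and implications.** Let $\hat\theta_n$ maximize $pl_n$, and let $\Pi_n$ be the posterior profile distribution. Define the signed root $R_n$ and its posterior counterpart $R_n^\pi$ by

$$R_n=\operatorname{sgn}(\hat\theta_n)\sqrt{2\Lambda_n(\hat\theta_n)},\qquad\bar\Phi(R_n^\pi)=\Pi_n(\theta\le0).$$

If $\alpha=\bar\Phi(x)$, then $R_n^\pi\ge x$ exactly when the credible interval $(\tau_{n\alpha},\infty)$ misses the true value.

THEOREM 2. *Under the assumptions of Section 2, for $T=R_n^\pi$ or $T=R_n$ and all $0\le x\le c\sqrt n$,*

$$\left|\log\frac{P_0(T\ge x)}{\bar\Phi(x)}\right|\le C\mathcal E_{n,\kappa}(x),\qquad\mathcal E_{n,\kappa}(x)=(1+x)M_n(r)+\kappa\Big(\frac{x^2}{n^r}+\frac{x^4}{n}\Big).\tag{11}$$

*The same bound holds for $P_0(T\le-x)$.*

Since $\log(1/\alpha)\asymp1+x^2$, the next result is immediate.

COROLLARY 1. *Under the conditions of Theorem 2, one-sided credible limits of a fixed level have coverage error $O(M_n(r))$. For $\alpha_n\le1/2$, the ratio $P_0(\theta_0\le\tau_{n\alpha_n})/\alpha_n$ tends to one if*

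$$\log(1/\alpha_n)=o(n^{e_\kappa}),\qquad e_0=4r-1,\quad e_1=(4r-1)\wedge r.\tag{12}$$

The Wald limit based on the true information behaves differently.

COROLLARY 2. *Under the conditions of Theorem 2, for $0\le x\le c\sqrt n$,*

$$\log\frac{P_0(\sqrt{nI}\,\hat\theta_n\ge x)}{\bar\Phi(x)}=-\frac{K'''(0)}{6I^{3/2}}\frac{x^3}{\sqrt n}+O(\mathcal E_{n,1}(x)).$$

REMARK 2. Suppose that $r>1/3$ and $K'''(0)\ne0$. At $x\asymp n^{1/6}$ the error ratio of the Wald limit stays away from one, while that of the profile sampler tends to one. The fixed-level theory does not show this difference, since there the two standardized limits agree to order $M_n(r)$.

We next show that (12) cannot be improved. Let $\mathcal H_+$ consist of the nonnegative functions in the unit ball of the Hölder space $C^{1/\gamma}[0,1]$.

THEOREM 3. *Let $1/4<r<1/2$ and $\gamma=1/r-2$. Consider model (4) with nuisance set $\mathcal H_+$ and any prior satisfying A3. If $\kappa=0$, let $\eta_0\in\mathcal H_+$ have Hölder norm less than one. If $\kappa=1$, let $\eta_0=0$. Then the assumptions of Section 2 hold. Moreover, there is an $x_0$ such that, for $T=R_n^\pi$ or $T=R_n$ and all $x_0\le x\le c\sqrt n$,*

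$$\log\frac{P_0(T\ge x)}{\bar\Phi(x)}\ge c\Big\{xM_n(r)+\kappa\Big(\frac{x^2}{n^r}\wedge n^{1-2r}\Big)\Big\}.\tag{13}$$

REMARK 3. The bounds (11) and (13) have the same order for $x_0\le x\le c\sqrt n$ if $\kappa=0$, and for $x_0\le x\le n^{(1-r)/2}$ if $\kappa=1$. In these models, for levels $e^{-cn}\le\alpha_n\le1/2$, condition (12) is thus necessary as well as sufficient. If $n^{-e_\kappa}\log(1/\alpha_n)\to\infty$, the true error exceeds the nominal error by a factor tending to infinity.

REMARK 4. When $\kappa=1$, the true nuisance parameter is on the boundary of $\mathcal H_+$, which the conditions of [6] permit. The curve $\eta_t\equiv t^2$ is exact and lies in $\mathcal H_+$, but it violates B2. Hence the existence of an exact curve does not by itself give the larger range.

The last result concerns all procedures at a fixed level. Let $f_j(z)=\pm1$ according to the $j$th binary digit of $z$, and let

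$$\mathcal H^*=\{af_j:\ j\ge3,\ |a|\le(\log j)^{-1/\gamma}\}.$$

THEOREM 4. *Let $1/4<r<1/2$ and $\gamma=1/r-2$, and fix $x\ge0$ and $\alpha=\bar\Phi(x)$. Consider model (4) with $\kappa=0$, nuisance set $\mathcal H^*$ and a prior satisfying A3. Then*

$$\sup_{\eta\in\mathcal H^*}|P_{0,\eta}(\tau_{n\alpha}\ge0)-\alpha|=O(M_n(r)).$$

*Let $\underline\theta_n$ be any lower confidence limit that is first-order efficient at $(\theta,\eta)=(0,0)$, in the sense that*

$$\sqrt{nI}\,\underline\theta_n=N_n-x+o_P(1),\qquad N_n=(nI)^{-1/2}\sum_{i=1}^n\dot l_0(X_i).$$

*Then*

$$\liminf_{n\to\infty}M_n(r)^{-1}\sup_{\eta\in\mathcal H^*}|P_{0,\eta}(\underline\theta_n\ge0)-\alpha|>0.$$

REMARK 5. This proves a worst-case coverage version of the optimality suggested in Remark 5 of [6]. It does not assert that $M_n(r)$ is optimal in every model. The proof uses a mixture of many orthogonal perturbations, a device that gives related lower bounds for estimation error and interval length in [4, 8, 14].

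**5. Examples.** We first note a sufficient condition for B2. Suppose that $\mathcal H$ is convex and that, for some $c>0$ and all $t\ne t'$,

$$\eta_t+c(\eta_{t'}-\eta_t)/|t'-t|\in\mathcal H.\tag{14}$$

Take $t_0\le c/2$ and $1-\lambda=|t'-t|/c$. Then (5) is a convex combination of $\eta$ and (14), so B2 holds.

5.1. *The Cox model with current status data.* Assume that $W$ is bounded and $E\operatorname{Var}(W\mid Z)>0$. Assume also that $\eta_0$ takes values in the interior of $J$, that its derivative is bounded away from zero, and that $h_0$ is Lipschitz.

Condition A1 holds with constant $G$. The Bernoulli divergence is bounded below by a multiple of the squared change in the index $\theta W+\log a$. This gives A2 and $I>0$. The curve $\eta_0-th_0$ stays in $\mathcal H$ for small $|t|$, which gives B1 and (14). Condition C1 holds with $\gamma=1$ by Theorem 2.7.5 of [18]. Thus $r=1/3$, and the profile sampler has relative error tending to zero for $\log(1/\alpha_n)=o(n^{1/3})$.

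5.2. *The partly linear normal model with current status data.* Assume that $V$ and $W$ are bounded, $E\operatorname{Var}(W\mid Z)>0$, $\|\eta_0\|_S<M$ and $\|h_0\|_S<\infty$. The preceding argument applies with the index $\theta W+a$. The Birman–Solomjak bound quoted as T1 in [6] gives $\gamma=1/2$. Thus $r=2/5$, and (12) holds for $\log(1/\alpha_n)=o(n^{2/5})$.

Suppose in addition that $(V,W)$ is independent of $Z$. Exactness then requires $a=\eta_s(z)$ and $a_0=\eta_0(z)$ to satisfy

$$E\left[\{\Phi(V-sW-a)-\Phi(V-a_0)\}\frac{\phi(V-a_0)}{\Phi(V-a_0)\bar\Phi(V-a_0)}\right]=0.$$

The derivative in $a$ is negative. By the implicit function theorem, the solution is $a=\Psi(s,a_0)$ for an infinitely differentiable $\Psi$. Since $\eta_0'$ is bounded, the chain rule gives $\|\eta_s-\eta_{s'}\|_S\le C|s-s'|$, and (14) follows. Differentiating $\omega_{s,0}=0$ at $s=0$ gives (3). The range is now $o(n^{3/5})$.

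5.3. *Normal regression with unknown precision.* Here

$$\ell=\theta/2-e^\theta(Y-a+\kappa\theta^2)^2/2+\text{constant},$$

so A1 holds with $G=C(1+Y^2)$. The first divergence in A2 equals $(a-\eta_0)^2/2$, and the second is at least $(e^\theta-1-\theta)/2$.

Take $\eta_t=\eta_0$ and $\lambda=1$. At the truth, $\dot l_0=(1-\xi^2)/2$ and $\ell_a=\xi$. Hence B1 and B2 hold, with $I=1/2$ and $\omega_{s,0}=-\kappa s^2$. Also $K(t)=(e^{-t}-1+t+\kappa t^4)/2$, so $K'''(0)\neq0$.

The set $\mathcal H_+$ has entropy $O(\varepsilon^{-\gamma})$ in the uniform norm by Theorem 2.7.1 of [18]. So does $\mathcal H^*$, since its members with $\log j>\varepsilon^{-\gamma}$ are within $\varepsilon$ of zero. This gives C1. All constants are uniform in $\eta_0$.

These models also satisfy the conditions of [6], with the submodel that leaves $\eta$ unchanged. The score at $\theta=0$ has mean $-\|\eta-\eta_0\|^2/2$, and the mean of its derivative is Lipschitz in $\eta$. The empirical process, rate and consistency conditions follow from C1, Lemma 1, Theorem 1 and (19) below.

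**6. Future work.** The ranges in (12) are sharp over our class of models, but we have not shown that they are sharp in the two current status examples. Nor have we shown that the quartic term in (11) is needed. It becomes dominant only far outside those ranges. Vector parameters, and likelihoods that depend on $\eta$ through more than one point, also remain to be treated.

## APPENDIX

By A1 and B1, $|l_t-l_0|\le C|t|G$. Hence, for small $t_0$,

$$E_s[G^j\mid Z]\le j!\,C^j,\qquad j\ge1,\ |s|\le t_0,\tag{15}$$

and expectations under $Q_s$ may be differentiated under the integral sign. We use two functions of the normal distribution:

$$\psi(w)=\log\frac{\Phi(w)}{\bar\Phi(w)},\qquad q(w)=e^{w^2/2}\bar\Phi(w)=\int_0^\infty e^{-wv}\phi(v)\,dv.$$

The function $\psi$ is odd, and $\psi'(w)\asymp1+|w|$. For $w\ge0$, both $q(w)$ and $-(\log q)'(w)$ are of order $1/(1+w)$.

PROOF OF LEMMA 1. Theorem 6.8 of [10] implies the following. Suppose that $E|f|^j\le j!\sigma^2B^{j-2}/2$ for all $f\in\mathcal F$ and $j\ge2$. Suppose also that, for each $\varepsilon>0$, the class is covered by $e^{H(\varepsilon)}$ brackets whose widths obey the same bounds with $\varepsilon$ in place of $\sigma$. Then, with probability at least $1-e^{-u}$,

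$$\sup_{f\in\mathcal F}\sum_i\{f(X_i)-Ef\}\le C\Big\{\sqrt n\int_0^\sigma\sqrt{H(\varepsilon)}\,d\varepsilon+(B+\sigma)H(\sigma)+\sigma\sqrt{nu}+Bu\Big\}.$$

A bracket $[\eta^L,\eta^U]$ with values in $J$, together with an $\varepsilon$-ball for $\vartheta$, gives a bracket for $f$ of width $CG(\varepsilon+\eta^U-\eta^L)$. By (15) and C1, we may take $B=C$ and $H(\varepsilon)\le C\varepsilon^{-\gamma}$. If $\sigma\ge\sqrt{u/n}$, then $\sigma^{-\gamma}\le k\le u$. For the subclass $\|v\|\le\sigma$, the displayed bound is therefore at most $C(\sigma\sqrt{nu}+u)$. Apply it to $\pm f$, with $3u$ in place of $u$, at the $O(\log n)$ radii $2^j\sqrt{u/n}$ needed to exhaust the class. $\square$

PROOF OF THEOREM 1. Take $t_0$ so small that $K''(t)$ and $-E_0\ddot l_t$ are within $I/8$ of $I$. Let $2c_1$ be the lower bound in A2 for $|\theta|\ge t_0$. Define $\Omega_n$ by the inequalities

$$\sup_{|t|\le t_0}|L_n''(t)+nI|\le\frac{nI}4,\qquad|L_n'(0)|\le\frac{nIt_0}2,\qquad\sup_{|\theta|\ge t_0}\Lambda_n(\theta)\le-c_1n.$$

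Note that $\Lambda_n(\theta)\le\sup_\eta\sum_i\{\ell(X_i;\theta,\eta(Z_i))-l_0(X_i)\}$. Lemma 1, with $s=0$, $v=1$ and $u$ a small multiple of $n$, now gives $P_0(\Omega_n^c)\le e^{-cn}$.

On $\Omega_n$,

$$S_n'(t)=\int_0^1w\{L_n''(wt)-nK''(wt)\}\,dw\in[-5nI/4,\,-3nI/4].$$

Thus $S_n$ decreases and has a zero in $[-2t_0/3,2t_0/3]$. If $\hat s_n=s$, then $0\le S_n(s)\le2I$, so $L_n(s)=b(s)^2/2+O(|s|)$. This proves (9). It also proves (7), because $dP_0/dQ_s=e^{-L_n(s)}$.

For (6) we use the change of measure of Cramér and of Bahadur and Ranga Rao [2]. Let $s>0$ and $b=b(s)$, and write $L_n(s)-nK(s)=\sigma N$, where

$$\sigma^2=n\operatorname{Var}_s(l_s-l_0)=b^2\{1+O(s)\}.$$

By the Berry–Esseen theorem, the $Q_s$-distribution function of $N$ is within $C/\sqrt n$ of $\Phi$, uniformly in $s$. The function $e^{-\sigma w}1\{w\ge0\}$ has total variation two. Therefore

$$
\begin{aligned}
P_0(S_n(s)\ge0)&=e^{-b^2/2}E_s[e^{-\sigma N}1\{N\ge0\}]\\
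&=e^{-b^2/2}\{q(\sigma)+O(n^{-1/2})\}=\bar\Phi(b)\{1+O((1+b)/\sqrt n)\}.
\end{aligned}
$$

For $s<0$, the same calculation for the complementary event gives $P_0(S_n(s)\ge0)=\bar\Phi(b)+O(n^{-1/2})$. For $s=0$, this is the Berry–Esseen theorem itself. Now let $s$ be the first grid point with $b(s)\ge w$. Then $b(s)=w+O(n^{-1/2})$, and on $\Omega_n$ the events $\{b(\hat s_n)\ge w\}$ and $\{S_n(s)\ge0\}$ coincide. If $|w|\le c\sqrt n$ with $c$ small, $P_0(\Omega_n^c)$ is negligible. This proves (6).

We turn to (iii). Put $m_t(X,v)=\ell(X;t,\eta_t(Z)+v)-l_t(X)$, so that

$$D_n(t)=\sup_{v\in\mathcal H-\eta_t}\sum_im_t(X_i,v(Z_i)).$$

For small $t_0$, all nuisance arguments below lie in $J'$. Taylor's formula gives

$$E_s[m_t(X,v)\mid Z=z]=\omega_{s,t}(z)v+g(s,t,v,z)v^2,\tag{16}$$

where $g$ is bounded and Lipschitz in $(s,t,v)$, uniformly in $z$. By A2, $g\le-c$ at $s=t=0$. Hence $g\le-c/2$ throughout if $t_0$ is small.

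Scores have mean zero, so $\omega_{t,t}=0$. Together with (3), this shows that both first derivatives of $\omega_{s,t}$ vanish at the origin. Its second derivatives are bounded. Consequently,

$$|\partial_t\omega_{s,t}|\le C(|s|+|t|),\qquad|\omega_{s,t}|\le C|s-t|(|s|+|t|),\qquad|\omega_{s,0}|\le C\kappa s^2.\tag{17}$$

Apply Lemma 1 to $\ddot l_t$, and to the partial derivatives of $m_{t'}(X,\lambda v(Z))$ in $t'$ and $\lambda$, where $v=\eta-\eta_t$. These derivatives are bounded by $CG|v|$. Integrating them, we obtain an event $\mathcal G(s,u)$ of the required probability on which $\sup_t|\nu_s\ddot l_t|\le C\sqrt{nu}$ and

$$|\nu_s\{m_t(\cdot,v)-m_{t'}(\cdot,\lambda v)\}|\le C(|t-t'|+1-\lambda)(\sqrt{nu}\,\|v\|+u)\tag{18}$$

for all $t,t'$, all $\lambda\in[0,1]$ and all $v\in\mathcal H-\eta_t$.

Since $v=0$ is admissible, the supremum defining $D_n(t)$ may be restricted to those $v$ for which the sum is nonnegative. By (16), and (18) with $\lambda=0$, any such $v$ satisfies

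$$cn\|v\|^2\le n\|\omega_{s,t}\|\,\|v\|+C(\sqrt{nu}\,\|v\|+u).$$

Hence

$$\|v\|\le C\sigma(t),\qquad\sigma(t)=\sqrt{u/n}+\|\omega_{s,t}\|.\tag{19}$$

With $\lambda$ as in B2, the function $\lambda v$ is admissible at $t'$. Using (16) and (18) again, we obtain

$$D_n(t)-D_n(t')\le Cn\{\|\omega_{s,t}-\lambda\omega_{s,t'}\|\,\sigma(t)+|t-t'|\,\sigma(t)^2\}.\tag{20}$$

This is the two-sided comparison of Murphy and van der Vaart [11], carried out under $Q_s$. Taking $(t,t')=(s,0)$ and $(0,s)$, and using (17), proves (10).

Next, (17) gives $\|\omega_{s,t}-\lambda\omega_{s,t'}\|\le C|t-t'|(|s|+|t|+|t'|)$. By (20), $D_n$ is Lipschitz and

$$|D_n'(t)|\le Cn\{(|s|+|t|)\sigma(t)+\sigma(t)^2\}\quad\text{a.e.}$$

By (17), this is bounded by the right side of (8). Finally, $S_n(s)=\int_0^1\nu_s\dot l_{ws}\,dw$, so

$$L_n'(t)=S_n(s)+\int_0^1\nu_s(\dot l_t-\dot l_{ws})\,dw+nE_s\dot l_t.$$

The first term is bounded, and the second is $O((|s|+|t|)\sqrt{nu})$. For the third,

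$$E_s\dot l_t=\int_t^sE_w(\dot l_w\dot l_t)\,dw=(s-t)\{I+O(|s|+|t|)\}.$$

This proves (8). $\square$

The next lemma converts the expansion into bounds on the statistics. Put

$$\delta=\frac u{\sqrt n}+|s|\sqrt u,\qquad\mathcal R_\kappa(s,u)=\frac u{\sqrt n}+\frac{u^2}n+|s|u+\kappa(s^2\sqrt{nu}+ns^4).$$

Both $\delta+\delta^2$ and the right side of (10) are $O(\mathcal R_\kappa(s,u))$.

LEMMA 2. *There is an $\varepsilon_1>0$ such that the following holds on $\mathcal A(s,u)$ whenever $|s|\le\varepsilon_1$ and $k\le u\le\varepsilon_1^2n$. With $b=b(s)$,*

$$\psi(R_n^\pi)=\psi(b)+\operatorname{sgn}(s)\{D_n(s)-D_n(0)\}+O(\delta+\delta^2),\tag{21}$$

$$\sqrt n|\hat\theta_n-s|\le C\delta,\qquad0\le R_n^2/2-\Lambda_n(s)\le C\delta^2.\tag{22}$$

*Moreover, for $T=R_n^\pi$ and $T=R_n$,*

$$|\psi(T)-\psi(b)|\le C\mathcal R_\kappa(s,u).\tag{23}$$

*For $T=b(\hat\theta_n)$, inequality (23) holds with $\mathcal R_1$ on the right.*

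PROOF. By symmetry, assume $s\ge0$. Use the variable $\zeta=\sqrt{nI}\,t$, and write $\beta=\sqrt{nI}\,s$ and $\Lambda^*(\zeta)=\Lambda_n(t)$. By (8),

$$|\Lambda^{*\prime}(\zeta)-(\beta-\zeta)|\le C\delta+C|\zeta-\beta|\big(\sqrt{u/n}+|s|+|t|\big).$$

Each of $\sqrt{u/n}$, $|s|$ and $n^{-1/2}$ is at most $\delta$. Taking first $t_0$ and then $\varepsilon_1$ small, we get

$$|\Lambda^{*\prime}(\zeta)-(\beta-\zeta)|\le C\delta+|\zeta-\beta|\min\big\{\tfrac12,\ C\delta\big(1+(|\zeta|\wedge|\zeta-\beta|)\big)\big\}.\tag{24}$$

Integration gives

$$\Lambda^*(\zeta)-\Lambda^*(\beta)\le C\delta|\zeta-\beta|-(\zeta-\beta)^2/4.$$

On $\Omega_n$ we have $|\hat\theta_n|<t_0$, so (22) follows. Taking $\zeta=0$ also gives $\Lambda_n(s)\ge-C\delta^2$.

For (21), absorb $\log\{\rho(t)/\rho(0)\}$ into $\Lambda^*$. This preserves (24) and changes $\Lambda^*(\beta)$ by $O(s)$. On $\zeta>0$, put $w=\zeta-\beta$ and $V=w^2/2$, and write $\Lambda^*(\zeta)-\Lambda^*(\beta)=-V+e$. On $\zeta\le0$, put $w=-\zeta$ and $V=\beta w+w^2/2$, and write $\Lambda^*(\zeta)=-V+e$. In both cases $|w|\le\sqrt{2V}$, and (24) yields

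$$|e|\le C\delta(1+V)^2,\qquad|e|\le C\delta^2+0.6V.$$

Let $\langle\cdot\rangle$ denote the mean under the density proportional to $\exp(-V)$ on the relevant interval. Then $\langle\exp(0.9V)\rangle\le C$, uniformly in $\beta$. By Jensen's inequality and the two bounds on $e$,

$$\exp(-C\delta)\le\langle\exp e\rangle\le1+\langle|e|\exp|e|\rangle\le1+C\delta\exp(C\delta^2).$$

Up to a common factor, the posterior masses of $(0,t_0]$ and $[-t_0,0]$ are therefore

$$\Phi(\beta)\exp\{\Lambda_n(s)+O(\delta+\delta^2)\}\qquad\text{and}\qquad q(\beta)\exp\{O(\delta+\delta^2)\}.$$

Here the truncation of the normal integrals causes an exponentially small relative error.

On the same scale, the set $|\theta|>t_0$ has mass at most $C\sqrt n\,e^{-c_1n}$. This is exponentially small relative to both masses if $\varepsilon_1$ is small, since $\Lambda_n(s)\ge-C\delta^2$ and $\delta^2\le4\varepsilon_1^4n$. Hence the posterior log odds satisfy

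$$\psi(R_n^\pi)=\Lambda_n(s)+\log\{\Phi(\beta)/q(\beta)\}+O(\delta+\delta^2).$$

The derivative of $\log(\Phi/q)$ at $w\geq0$ is $O(1/(1+w))$, and $\beta=b\{1+O(s)\}$. So the logarithm equals $\psi(b)-b^2/2+O(s)$. Now (9) gives (21), and (10) gives (23) for $R_n^\pi$.

For $R_n$, (9), (10) and (22) show that $|R_n^2-b^2|$ is bounded both by $C\mathcal R_\kappa$ and by $C(\delta^2+b\delta+\kappa s^2b^2)$. Fix a large $C'$. If $b\le C'\delta$, then $|R_n|+b\le C\delta$, and (23) follows. If $b>C'\delta$, then $R_n\ge0$ by (22), and

$$|R_n-b|\le C(\delta+\kappa s^2b)\le C(\delta+\kappa s^2+\kappa ns^4)\le C\mathcal R_\kappa.$$

Since $|\psi(R_n)-\psi(b)|\le C(|R_n-b|+|R_n^2-b^2|)$ in this case, (23) holds again.

Finally, $|b(\hat\theta_n)-b|\le C\delta$ by (22). The corresponding values of $\psi$ differ by at most $C\delta(1+b+\delta)\le C\mathcal R_1$. $\square$

PROOF OF THEOREM 2. We choose a small $\varepsilon\le\varepsilon_1$ and then a smaller $c_2$, and let $0\le x\le c_2\sqrt n$. For a grid point $|s|\le\varepsilon$, with $b=b(s)$, put

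$$u=u(s)=k+(x^2-b^2)_+/2,\qquad d=|\psi(b)-\psi(x)|.$$

Then $u\le\varepsilon^2n$. The lower bound on $\psi'$ gives $|b-x|+|b^2-x^2|\le Cd$, and hence $u\le k+Cd$. Using $ns^2\asymp b^2$ and $k/\sqrt n\to0$, we find

$$
\begin{aligned}
u/\sqrt n+u^2/n+|s|u&\le C(1+x)k/\sqrt n+C\varepsilon d,\\
ns^4&\le Cx^4/n+C\varepsilon^2d,\\
s^2\sqrt{nu}&\le s^2\sqrt{nk}+Cs^2\sqrt{nd}\le Cx^2n^{-r}+C\varepsilon d+Cns^4/\varepsilon.
\end{aligned}
$$

The constants here do not depend on $\varepsilon$. Thus $\mathcal R_\kappa(s,u)\le C\varepsilon^{-1}\mathcal E_{n,\kappa}(x)+C\varepsilon d$. By (23), we can fix $\varepsilon$ so that, on $\mathcal A(s,u(s))$,

$$|\psi(T)-\psi(b)|\le a_n+d/2,\qquad a_n=C\mathcal E_{n,\kappa}(x).\tag{25}$$

Define $x_\pm$ by $\psi(x_\pm)=\psi(x)\pm2a_n$. By (25), on this event $T\ge x$ implies $b\ge x_-$, and $b\ge x_+$ implies $T\ge x$.

It remains to bound the exceptional events. By (7), $\Omega_n^c$ and $\Omega_n\cap\{|\hat s_n|>\varepsilon\}$ together have probability at most $e^{-c_3n}$, with $c_3>0$ depending on $\varepsilon$. For each of the $O(n)$ remaining grid points,

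$$P_0(\Omega_n,\ \hat s_n=s,\ \mathcal G(s,u(s))^c)\le C\exp\{-(b^2\vee x^2)/2-k\}.$$

For the lower bound only the grid points with $b\ge x_+$ matter. Therefore

$$
\begin{aligned}
P_0(T\ge x)&\le P_0(\Omega_n,\ b(\hat s_n)\ge x_-)+Cne^{-x^2/2-k}+e^{-c_3n},\\
P_0(T\ge x)&\ge P_0(\Omega_n,\ b(\hat s_n)\ge x_+)-Cne^{-x_+^2/2-k}-e^{-c_3n}.
\end{aligned}
$$

We have $|x_\pm-x|+|x_\pm^2-x^2|\le Ca_n$. If $c_2$ is small, then $x_\pm$ lie in the range of (6), and $x_+^2/2+k\le c_3n$. The exceptional terms in the two lines are then $O(n^{3/2}e^{-k})$ times $\bar\Phi(x)$ and $\bar\Phi(x_+)$, respectively. Since $\log\bar\Phi=-\log(1+e^\psi)$, we have $|\log\bar\Phi(x_\pm)-\log\bar\Phi(x)|\le2a_n$. Now (6) gives (11). The lower tail follows on replacing $\theta$ by $-\theta$. $\square$

PROOF OF COROLLARY 2. The preceding proof uses only property (23) of $T$. It therefore applies, with $\kappa=1$, to any statistic that equals $b(\hat\theta_n)$ on $\Omega_n$. On $\Omega_n$, the Wald event is $b(\hat\theta_n)\ge x'$, where $x'=b(x/\sqrt{nI})$. Taylor expansion of $K$ gives

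$$\frac{x'^2}2=\frac{x^2}2+\frac{K'''(0)x^3}{6I^{3/2}\sqrt n}+O\Big(\frac{x^4}n\Big).$$

Also $\log\{q(x')/q(x)\}=O(x/\sqrt n)$. The result follows from $\bar\Phi(w)=e^{-w^2/2}q(w)$. $\square$

For Theorem 3 we need a lower bound on the gain from profiling.

LEMMA 3. *In the setting of Theorem 3, for each $0\le s\le t_0$, with $Q_s$-probability at least $1-e^{-ck}$,*

$$D_n(s)-D_n(0)\ge c\{sk+\kappa(s^2\sqrt{nk}\wedge k)\}.\tag{26}$$

PROOF. Under $Q_s$, $Y_i=\eta_0(Z_i)-\kappa s^2+\epsilon_i$. The $\epsilon_i$ are independent centered normal variables with variance $e^{-s}\in[1/2,1]$. Define

$$F(w)=\sup_{v\in\mathcal H_+-\eta_0}\sum_i\{(\epsilon_i-w)v(Z_i)-v(Z_i)^2/2\}.$$

Then $D_n(s)=e^sF(0)$ and $D_n(0)=F(\kappa s^2)$. Hence

$$D_n(s)-D_n(0)\ge sF(0)+F(0)-F(\kappa s^2).\tag{27}$$

Each random bound below holds with probability at least $1-e^{-ck}$.

We first show that $F(0)\ge c_*k$ for some $c_*>0$. Let $\varphi$ be a nonzero smooth function supported in $(0,1)$, with $0\le\varphi\le1$. Put $N=\lceil k\rceil$ and $\varphi_j(z)=\varphi(Nz-j)$ for $0\le j<N$. Since $N^{-1/\gamma}\asymp n^{-r}$, every function $an^{-r}\sum_{j\in S}\varphi_j$ is admissible when $a>0$ is small.

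By Bernstein's inequality, $\sum_i\varphi_j(Z_i)^2\ge cn/N$ for all $j$. Given the design, the sums $\sum_i\epsilon_i\varphi_j(Z_i)$ are independent centered normal variables. By Hoeffding's inequality, at least $N/10$ of them exceed their standard deviations. Taking $S$ to be these indices gives $F(0)\ge(ca-a^2/2)k$, which is at least $c_*k$ for small $a$. This proves the lemma when $\kappa=0$.

Now let $\eta_0=0$, and condition on the design. For a large constant $A$, put

$$\tau=An^{-r},\qquad\tau'=n^{-r}/A,\qquad\Gamma=A^{1+\gamma/2},\qquad w_1=3\Gamma\tau.$$

We show that $F(w_1)\le c_*k/2$. Given $\eta\in\mathcal H_+$, let $\eta^\circ$ and $\tilde\eta$ be its approximants in minimal uniform nets of radii $\tau$ and $\tau'$. Put $f=\eta^\circ1\{\eta^\circ>2\tau\}$.

Where $\eta^\circ>2\tau$, we have $\eta>\tau$ and $|\eta-f|\le\tau$. Elsewhere, $0\le\eta\le3\tau$ and $f=0$. Thus $0\le f\le2\eta$ and $(\eta-f)^2\le3\tau\eta$ everywhere. It follows that

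$$\eta^2/2\ge f^2/8,\qquad w_1\eta\ge\Gamma(\tilde\eta-f)^2/2-\Gamma\tau'^2.$$

With all functions evaluated at $Z_i$, the sum defining $F(w_1)$ is therefore at most

$$\sum_i\Big(\epsilon_if-\frac{f^2}8\Big)+\sum_i\Big\{\epsilon_i(\tilde\eta-f)-\frac\Gamma2(\tilde\eta-f)^2\Big\}+\sum_i\epsilon_i(\eta-\tilde\eta)+n\Gamma\tau'^2.$$

For any fixed function $h$ and any $a,v>0$, the exponential Markov inequality gives $P\{\sum_i(\epsilon_ih-ah^2)>v\}\le e^{-2av}$. There are at most $\exp(CA^{-\gamma}k)$ functions $f$ and at most $\exp(CA^\gamma k)$ pairs $(f,\tilde\eta)$. By union bounds, the first two sums are uniformly at most $CA^{-\gamma}k$ and $CA^{\gamma/2-1}k$.

By Dudley's entropy bound and Gaussian concentration, the third sum is uniformly at most

$$C\sqrt n\,\tau'^{\,1-\gamma/2}+C\tau'\sqrt{nk}\le CA^{\gamma/2-1}k.$$

The last term equals $A^{\gamma/2-1}k$. Since $0<\gamma<2$, a large $A$ gives $F(w_1)\le c_*k/2$.

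The function $F$ is convex, and it is nonincreasing because $\eta\ge0$. Hence

$$F(0)-F(w)\ge(c_*k/2)\min(w/w_1,1),\qquad w\ge0.$$

As $kn^r=\sqrt{nk}$, substitution in (27) proves (26). $\square$

PROOF OF THEOREM 3. The assumptions were checked in Section 5.3. Consider the grid points with $b=b(s)\ge x/2$ and $s\le\varepsilon$, and take $u=k$. Then

$$\delta+\delta^2\le Csk\,(x^{-1}+k^{-1/2}+\varepsilon),\qquad\delta=o(b).$$

Choose $\varepsilon$ small and $x_0$ large. On the part of $\mathcal A(s,k)$ where (26) holds, the remainder in (21) is then at most half the right side of (26). Since $s\ge cx/\sqrt n$, we obtain, for $T=R_n^\pi$,

$$\psi(T)\ge\psi(b)+a_n,\qquad a_n=c\{xM_n(r)+\kappa(x^2n^{-r}\wedge k)\}.\tag{28}$$

The same holds for $T=R_n$. Indeed, (22) gives $R_n\ge0$, and (9), (22) and (26) give $R_n^2-b^2\ge ca_n$. Then $\psi(R_n)-\psi(b)\ge c(R_n^2-b^2)$.

Define $x_-$ by $\psi(x_-)=\psi(x)-a_n$. Since $a_n=o(x^2)$ uniformly, $x_-\ge x/2$. By (28), (7) and Lemma 3,

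$$P_0(T\ge x)\ge P_0(\Omega_n,\ b(\hat s_n)\ge x_-)-Cne^{-x_-^2/2-ck}-e^{-c_3n}.$$

By (6), the right side is at least $\bar\Phi(x_-)\exp(-Cx/\sqrt n)$ if $x\le c\sqrt n$ with $c$ small. The derivative of $\log(1+e^\psi)$ is at least $1/2$ for $\psi\ge0$, so $\bar\Phi(x_-)\ge\bar\Phi(x)e^{a_n/2}$. Finally, $x/\sqrt n=o(a_n)$, and (13) follows. $\square$

PROOF OF THEOREM 4. The upper bound is Theorem 2, whose constants are uniform over $\mathcal H^*$ by Section 5.3.

For the lower bound, put $a=n^{-r}/2$. Then $af_j\in\mathcal H^*$ for $3\le j\le e^k$. The likelihood ratio of $P_{0,af_j}$ with respect to $P_{0,0}$ is

$$\mathcal L_j=\prod_{i=1}^n\exp\{af_j(Z_i)Y_i-a^2/2\}.$$

All expectations below are under $P_{0,0}$. Given the $Y_i$, the $\mathcal L_j$ are independent, with common mean

$$\mathcal L^*=\prod_i(1+U_i),\qquad U_i=e^{-a^2/2}\cosh(aY_i)-1.$$

Their average $\bar{\mathcal L}$ therefore satisfies

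$$E(\bar{\mathcal L}-\mathcal L^*)^2\le e^{na^2}/(\lfloor e^k\rfloor-2)\le2e^{-3k/4}.$$

The $U_i$ are independent and centered, with $EU_i^2=\cosh(a^2)-1$. Since $na^4\to0$,

$$E\Big(\mathcal L^*-1-\sum_iU_i\Big)^2=(1+EU_1^2)^n-1-nEU_1^2=O(n^2a^8).$$

Also, $U_i-a^2(Y_i^2-1)/2$ is centered and has $L_2$ norm $O(a^4)$. As $N_n=(2n)^{-1/2}\sum_i(1-Y_i^2)$, we conclude that

$$\bar{\mathcal L}=1-a^2\sqrt{n/2}\,N_n+o(a^2\sqrt n)\qquad\text{in }L_2.$$

Let $B_n=\{\underline\theta_n\ge0\}$. By efficiency, the central limit theorem and $EN_n^2=1$, we have $E(N_n1_{B_n})\to\phi(x)$. Hence

$$E(\bar{\mathcal L}1_{B_n})-P_{0,0}(B_n)=-\{\phi(x)+o(1)\}\frac{n^{1/2-2r}}{4\sqrt2}.$$

The first term on the left is an average of the probabilities $P_{0,af_j}(B_n)$. So one of these, or $P_{0,0}(B_n)$, differs from $\alpha$ by at least half the absolute value of the right side. $\square$
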